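# MINIMIZING PSEUDO-CONVEX FUNCTIONS ON CONVEX COMPACT SETS WITH FEW AFFINE MINIMIZATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many exact minimizations on affine sets are needed to minimize a continuously differentiable pseudo-convex function on a known convex compact set in $\mathbb R^n$. We assume that on each affine set the function either has a minimizer or falls below the constrained optimal value. No bound on its curvature or conditioning is used.

On a polytope with $m$ vertices, $O(n^4[\log m+\log\log(4/\delta)])$ affine minimizations give an exact solution, where $\delta$ is the smallest positive barycentric coordinate of a solution. On any convex compact set, $O(n^3[\log\nu+\log\log(1/\varepsilon)])$ affine minimizations give relative accuracy $\varepsilon$, where $\nu$ is the number of vertices needed to approximate the set to accuracy $\varepsilon/2$. A lower bound for deterministic algorithms, valid on every such set, shows that the dependence on this vertex number is nearly optimal. These bounds do not count the work between affine minimizations, which may be exponential. A simple variant solves the polytopal problem exactly with $O(m^3\log(2/\delta))$ affine minimizations and $O(m^3)$ further operations for each.

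## KEY WORDS

Pseudo-convex minimization, Affine minimization, Barycentric representation, Finite termination, Oracle complexity.

## 1. INTRODUCTION

Consider the problem

$$\mathbf P:\qquad f^*\triangleq\min_{x\in C}f(x),\tag{1.1}$$

where $C\subset\mathbb R^n$ is convex and compact and $f:\mathbb R^n\to\mathbb R$ is continuously differentiable and pseudo-convex. The algorithms of von Hohenbalken [2] and Wolfe [3], and their extension to general sets by Higgins and Polak [1], reduce **P** to a sequence of minimizations of $f$ on affine sets. On a polytope they stop at an exact solution, whatever the conditioning of $f$. The proof in [1, Theorem 4.1] shows that no simplex is visited twice, and so gives only an exponential bound. This leaves open how many affine minimizations the problem itself requires.

We first review what is known. Wolfe's algorithm can take exponentially many steps, for a natural insertion rule, even when $f(x)=\|x\|^2$ [4]; see [5] for its relation to the simplex method. Its linear rate depends on the conditioning of $f$ and the geometry of the polytope [6]. For convex Lipschitz $f$, Halbey, Welzel and Pokutta [7] reach accuracy $\varepsilon$ on any $C$ with a number of gradients and contact points polynomial in $n$ and $\log(1/\varepsilon)$. With values and gradients alone, order $n\log(1/\varepsilon)$ evaluations are necessary even on a cube [8].

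Polynomial bounds for exact solutions are known when $f$ is a convex quadratic with rational data of bounded length [9], and when the minimizers are rational points of bounded length [10]. For an arbitrary function which can be minimized on affine sets, the best bounds known to us come from the abstract methods of Clarkson [11] and Gärtner [12]. They are randomized and subexponential in the dimension.

In this paper we obtain polynomial bounds that hold uniformly in $f$, under Assumption 2.1 below. We refer to one affine minimization as a *call*. The set $C$ is regarded as known, and arithmetic is exact. After passing to its affine hull, we may assume that $C$ has an interior point and that $n\ge1$.

Let $b$ be the centroid of $C$, and let

$$C_\varepsilon\triangleq(1-\varepsilon)C+\varepsilon b.\tag{1.2}$$

An *$\varepsilon$-solution* is a point $y\in C$ with $f(y)\le\min_{C_\varepsilon}f$. For convex $f$ this implies $f(y)-f^*\le\varepsilon(f(b)-f^*)$. Let $\nu(\varepsilon)$ be the least number of points of $C$ whose convex hull contains $C_\varepsilon$. Our results are as follows; all implied constants are absolute.

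**(I)** Suppose that $C$ is the convex hull of $m$ given points, and that some solution is a convex combination of at most $n+1$ of them with coefficients at least $\delta$. Then $O(n^4[\log m+\log\log(4/\delta)])$ calls give an exact solution (Theorem 4.3). The number $\delta$ need not be known. Neither uniqueness nor strict complementarity is assumed.

**(II)** For every $C$ and $0<\varepsilon\le1/4$, the least worst-case number $N$ of calls with which a deterministic algorithm finds an $\varepsilon$-solution satisfies

$$\frac{\ln\nu(\varepsilon)}{(n+2)\ln(2n+1+\ln\nu(\varepsilon))}-1\ \le\ N\ \le\ O\big(n^3[\log\nu(\varepsilon/2)+\log\log(1/\varepsilon)]\big)\tag{1.3}$$

(Theorems 4.2 and 4.4). Thus doubly exponential convergence is attainable on every polytope, with polynomial dependence on the dimension. On a ball of fixed dimension $n\geq 2$, one can do little better than linear convergence.

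**(III)** The algorithms behind (I) and (II) may do exponential work between calls. In the setting of (I), an explicit algorithm finds an exact solution with $O(m^3\log(2/\delta))$ calls and $O(m^3)$ further operations per call (Theorem 5.1).

The main step is Subprocedure 4.1. A gradient supplies a cut which passes through the point of evaluation. With $n+1$ calls we obtain instead a cut which removes a whole neighborhood of that point, of size proportional to the room available in $C$. A polytope can be covered, up to a boundary layer of width $\varepsilon$, by a number of such neighborhoods whose logarithm grows only like $\log\log(1/\varepsilon)$.

Several ingredients are borrowed. The neighborhoods are Macbeath regions [13]; see [14] for their use in coverings. Searching a finite set by centerpoints is treated in [15]. The idea of spending unlimited computation on a balanced query was suggested to us by the fixed point algorithm of Chen, Li and Yannakakis [16]. Subprocedure 4.1 may be viewed as an approximate implementation of the ball oracle of [17]. Section 5 uses projective rescaling in the manner of Karmarkar [18] and eliminates variables in the manner of Chubanov [19]. The interpolation in the appendix follows Afriat [20].

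## 2. PRELIMINARIES

We write *co*, *aff* and *ri* for convex hull, affine hull and relative interior. A vector is *orthogonal* to an affine set if it is orthogonal to all differences of its points.

**Assumption 2.1:** For every nonempty affine set $A$, a call on $A$ returns a point $p\in A$, together with $f(p)$ and $\nabla f(p)$, such that either $p$ minimizes $f$ on $A$ or $f(p)<f^*$. ■

If $f$ has bounded level sets, this is the function $m_f$ of [1, Definition 4.1]. The second alternative accommodates all convex quadratics, as explained in Section 5. A single point is an affine set, so evaluations of $f$ count as calls.

The first statement below is the definition of pseudo-convexity. The second holds because the level sets are convex [21].

**Proposition 2.1:** For all $x,y$:

(i) if $\langle\nabla f(y),x-y\rangle\ge0$, then $f(x)\ge f(y)$;

(ii) if $f(x)\le f(y)$, then $\langle\nabla f(y),x-y\rangle\le0$. ■

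**Definition 2.1:** Let $\tau\triangleq1/(n+1)$. For $c\in C$, let $G(c)$ be the smallest face of $C$ containing $c$, and let

$$M(c)\triangleq\{h\mid c+h\in C,\ c-h\in C\},\qquad Q(c)\triangleq c+\tau M(c).\tag{2.1}$$

We call $Q(c)$ the *cell* of $c$. ■

**Proposition 2.2:**

(i) $M(c)$ is symmetric, convex and compact. The set $c+M(c)$ lies in $G(c)$ and is a neighborhood of $c$ in $\mathit{aff}\,G(c)$.

(ii) The set $\{(c,x)\mid c\in C,\ x\in Q(c)\}$ is convex.

(iii) If $Q(c)$ meets the interior of $C$, then $c$ is an interior point.

**Proof:** We have $c\in\mathit{ri}\,G(c)$, and every segment of $C$ with midpoint $c$ lies in $G(c)$ [22, Section 18]. This gives (i). The set in (ii) is defined by the two conditions $c\pm(x-c)/\tau\in C$. Finally, $Q(c)\subset G(c)$, and a proper face contains no interior point. ■

**Proposition 2.3:** Let $V\subset C$ have $m$ points, let $s\ge1$ be an integer, and let $0<\delta\le1$. There is a set $P\subset C$ with

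$$|P|\le\big(1+m[2+(n+2)\ln(1/\delta)]\big)^s\tag{2.2}$$

whose cells contain every convex combination of at most $s$ points of $V$ with coefficients at least $\delta$. The points of the combination need not be distinct.

**Proof:** Let $x=\sum\mu_iv_i$ be such a combination. Round each $\mu_i$ down to a number of the form $(1+\tau)^{-j}$, with $j\ge0$ an integer. Divide the r\ounded numbers by their sum to obtain weights $\lambda_i$, and put $c=\sum\lambda_iv_i$.

Each rounding, and hence also the sum, changes by a factor in $(1/(1+\tau),1]$. Therefore $|\mu_i-\lambda_i|\le\tau\lambda_i$. It follows that the numbers $\lambda_i\pm(\mu_i-\lambda_i)/\tau$ are convex weights, so $x\in Q(c)$.

Since $\ln(1+\tau)\ge1/(n+2)$, at most $2+(n+2)\ln(1/\delta)$ exponents $j$ can occur. Let $P$ consist of the points $c$ formed from all nonempty lists of at most $s$ pairs $(v,j)$. ■

**Definition 2.2:** A *basis* of a finite nonempty set $P$ is an affinely independent subset with the same affine hull as $P$. We denote the number of bases by $\beta(P)$. ■

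Part (i) of the next result is the centerpoint theorem. Part (ii) is a variant which keeps the center in the relative interior.

**Proposition 2.4:** Let $P\subset\mathbb R^n$ be finite and nonempty.

(i) There is a $z\in\mathit{co}\,P$ such that every convex set not containing $z$ contains at most $\frac n{n+1}|P|$ points of $P$.

(ii) There is a $z\in\mathit{ri}\,\mathit{co}\,P$ such that every convex set not containing $z$ contains at most $\frac n{n+1}\beta(P)$ bases of $P$.

(iii) If $\emptyset\ne P'\subset P$, then $\beta(P')\le\beta(P)$.

**Proof:** For (ii), call $S\subset P$ *large* if it contains more than $\frac n{n+1}\beta(P)$ bases of $P$. Any $n+1$ large sets contain a common basis. The barycenter of this basis lies in $\mathit{ri}\,\mathit{co}\,S$ for each of them, since they all have affine hull $\mathit{aff}\,P$. By Helly's theorem [23], some $z$ lies in $\mathit{ri}\,\mathit{co}\,S$ for every large $S$, including $S=P$. If $U$ is convex and $z\notin U$, then $P\cap U$ is not large.

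The same argument, with points in place of bases and *co* in place of *ri co*, proves (i).

For (iii), fix points of $P$ which extend one basis of $P'$ to a basis of $P$. The same points extend every basis of $P'$, and distinct bases have distinct extensions. ■

## 3. ALGORITHM MODEL

The model maintains a finite list of cells and discards those on which $f$ is known to be too large. It requires the following operation, which is implemented in Section 4.

**Definition 3.1:** A *deep cut* at $z\in C$ is a point $y\in G(z)$ satisfying one of two conditions:

(a) $\nabla f(y)$ is orthogonal to $\mathit{aff}\,G(z)$;

(b) $\langle\nabla f(y),x-y\rangle>0$ for all $x\in Q(z)$. ■

In case (a), $y$ minimizes $f$ on $\mathit{aff}\,G(z)$.

**Algorithm 3.1**

*Data:* A finite nonempty set $P_0\subset C$, and a choice of Rule A or Rule B.

*Step 0:* Set $i=0$.

*Step 1:* If $P_i=\emptyset$, stop.

*Step 2:* Choose $z_i$ for the set $P_i$ by Proposition 2.4(i) (Rule A) or by Proposition 2.4(ii) (Rule B).

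*Step 3:* Compute a deep cut $y_i$ at $z_i$. If it satisfies (a), stop.

*Step 4:* Set $P_{i+1}=P_i\cap U_i$, where

$$U_i\triangleq\{c\in C\mid\langle\nabla f(y_i),x-y_i\rangle\le0\ \text{ for some }x\in Q(c)\}.\tag{3.1}$$

*Step 5:* Increase $i$ by one and return to Step 1. ■

The output is the point of least cost among the $y_i$. Although the cells differ greatly in size and shape, the survivors of a cut are described by a convex condition.

**Proposition 3.1:** The set $U_i$ is convex and does not contain $z_i$.

**Proof:** By Proposition 2.2(ii), $U_i$ is the projection of a convex set. Condition (b) states that $z_i\notin U_i$. ■

**Theorem 3.2:** Suppose that $P_0$ lies in the interior of $C$. With Rule A, Algorithm 3.1 computes at most $1+(n+1)\ln|P_0|$ deep cuts. Its output $y\in C$ satisfies $f(y)\le f(x)$ for all $x\in\bigcup_{c\in P_0}Q(c)$.

**Proof:** Propositions 2.4(i) and 3.1 give $|P_i|\le e^{-i/(n+1)}|P_0|$. A cut is computed only when $P_i\ne\emptyset$, which proves the bound.

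Each $z_i$ is an interior point, so a stop in Step 3 yields a minimizer of $f$ on $\mathbb R^n$. Otherwise every $c\in P_0$ is discarded at some iteration $i$. Then $f\ge f(y_i)$ on $Q(c)$, by Proposition 2.1(i). ■

**Theorem 3.3:** With Rule B, Algorithm 3.1 computes at most $1+n+(n+1)^2\ln|P_0|$ deep cuts. If the cell of some point of $P_0$ contains a solution of **P**, then the output is a solution.

**Proof:** Suppose that $P_{i+1}\ne\emptyset$. If $\mathit{aff}\,P_{i+1}=\mathit{aff}\,P_i$, the bases of $P_{i+1}$ are the bases of $P_i$ contained in $U_i$. Hence $\beta(P_{i+1})\le\frac n{n+1}\beta(P_i)$. Otherwise the dimension decreases, which happens at most $n$ times, and $\beta$ does not increase. Since $1\le\beta(P_i)\le|P_0|^{n+1}$ for nonempty $P_i$, the bound follows.

Now let $x^*\in Q(c)$ be a solution, with $c\in P_0$. Every $y_i$ is feasible, so Proposition 2.1(ii) shows that $c$ is never discarded. The algorithm therefore stops in Step 3, say at iteration $i$.

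The face $G(z_i)$ contains a relative interior point of $\mathit{co}\,P_i$, and hence all of $P_i$ [22, Theorem 18.1]. Thus $x^*\in G(c)\subset G(z_i)$. Since $y_i$ minimizes $f$ on $\mathit{aff}\,G(z_i)$, it is a solution. ■

## 4. ACTUAL ALGORITHM

An active set method can be slow because it may have to release constraints imposed earlier. We avoid this by minimizing $f$ on a small cube whose axes are chosen as the computation proceeds. Each new axis points at the latest affine minimizer. With this choice, no constraint ever needs to be released.

Let $E$ be an ellipsoid centered at the origin which spans a subspace of dimension $d\ge1$, and suppose that $z+E\subset C$. In the subprocedure and its proof we restrict $f$ to $z+\operatorname{span}E$. We use coordinates in which $z=0$ and $E$ is the Euclidean unit ball of $\mathbb R^d$.

**Subprocedure 4.1**

*Data:* $z$ and $E$ as above.

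*Step 0:* Set $r=1/\sqrt d$, $j=0$, $c_0=0$, $A_0=\mathbb R^d$.

*Step 1:* Make a call on $A_j$, obtaining $p_j$. Set $t_j=\|p_j-c_j\|$.

*Step 2:* If $t_j\le r$, return $y=p_j$.

*Step 3:* Set

$$e_{j+1}=\frac{p_j-c_j}{t_j},\qquad c_{j+1}=c_j+re_{j+1},\qquad A_{j+1}=c_{j+1}+\{e_1,\dots,e_{j+1}\}^\perp.\tag{4.1}$$

*Step 4:* Increase $j$ by one and return to Step 1. ■

**Proposition 4.1:** Subprocedure 4.1 makes at most $d+1$ calls. It returns a point $y\in z+E$ such that

$$\langle\nabla f(y),x-y\rangle\ge0\qquad\text{for all }x\in z+E/\sqrt d.\tag{4.2}$$

Consequently, a deep cut at any point of $C$ can be computed with at most $n+1$ calls.

**Proof:** By induction the $e_j$ are orthonormal and the sets $A_j$ are nested. Since $A_d=\{c_d\}$, the subprocedure returns at some index $k\le d$. We have $\|y\|^2=kr^2+t_k^2$, with $t_k\le r$, and with $t_k=0$ if $k=d$. Hence $\|y\|\le1$ and $y\in C$.

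In particular $f(y)\ge f^*$, so Assumption 2.1 shows that $y$ minimizes $f$ on $A_k$. Its gradient therefore has the form

$$g=\sum_{i=1}^k\gamma_ie_i,\qquad\text{and}\qquad\langle g,y\rangle=\langle g,c_k\rangle=r\sum_{i=1}^k\gamma_i.\tag{4.3}$$

Let $j<k$. Either $p_j$ minimizes $f$ on $A_j$, which contains $y$, or $f(p_j)<f^*$. In both cases $f(p_j)\le f(y)$. Since $p_j=c_j+t_je_{j+1}$, Proposition 2.1(ii) gives

$$0\ge\langle g,p_j-y\rangle=(t_j-r)\gamma_{j+1}-r\sum_{i=j+2}^k\gamma_i.\tag{4.4}$$

Here $t_j>r$. Taking $j=k-1,k-2,\dots,0$ in turn, we find that every $\gamma_i\le0$. Thus, for $\|x\|\le r$,

$$\langle g,x-y\rangle\ge-r\|g\|+r\sum_{i=1}^k|\gamma_i|\ge0,\tag{4.5}$$

which is (4.2).

It remains to obtain a deep cut at $z\in C$. If $M(z)=\{0\}$, take $y=z$. Otherwise let $d=\dim M(z)$. By John's theorem [23], there is an ellipsoid with $E\subset M(z)\subset\sqrt d\,E$. The subprocedure returns $y\in G(z)$ for which the affine function $\langle\nabla f(y),\cdot-y\rangle$ is nonnegative on $z+M(z)/d$.

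Since $\tau<1/d$, the cell $Q(z)$ lies in the relative interior of this set. The affine function is therefore either zero on all of $\mathit{aff}\,G(z)$ or positive on $Q(z)$. ■

We now combine the subprocedure with the algorithm model. The next two theorems are stated under Assumption 2.1 and count calls only.

**Theorem 4.2:** Let $C\subset\mathbb R^n$ be a convex compact set with nonempty interior, and let $0<\varepsilon\le1/4$. An $\varepsilon$-solution of **P** can be found deterministically with

$$O\big(n^3[\log\nu(\varepsilon/2)+\log\log(1/\varepsilon)]\big)\tag{4.6}$$

calls.

**Proof:** Place the origin at the centroid. Then $-C/n\subset C$ [23]. Put $\eta=\varepsilon/2$, and choose $V\subset C$ with $|V|=\nu(\eta)$ and $C_\eta\subset\mathit{co}\,V$. Let $V'=V\cup(-V/n)$, which is also a subset of $C$.

Let $x\in C_\varepsilon$. Since $C_\varepsilon\subset(1-\eta)^2C\subset(1-\eta)\,\mathit{co}\,V$, Carathéodory's theorem gives $v_0,\dots,v_n\in V$ and convex weights $\mu_i\ge0$ with $x=(1-\eta)\sum\mu_iv_i$. Adding zero, we obtain

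$$x=\sum_{i=0}^n\left[\Big((1-\eta)\mu_i+\frac{\eta}{(n+1)^2}\Big)v_i+\frac{n\eta}{(n+1)^2}\Big(-\frac{v_i}n\Big)\right].\tag{4.7}$$

This is a convex combination of $2n+2$ points of $V'$ with coefficients at least $\eta/(n+1)^2$. Proposition 2.3 therefore gives a set $P_0$ whose cells cover $C_\varepsilon$. Since $\nu(\eta)\ge n+1$,

$$\ln|P_0|=O\big(n[\log\nu(\eta)+\log\log(1/\varepsilon)]\big).\tag{4.8}$$

By Proposition 2.2(iii), we may discard the points of $P_0$ on the boundary of $C$. Now apply Theorem 3.2, with at most $n+1$ calls for each cut. ■

**Theorem 4.3:** Let $C=\mathit{co}\,V\subset\mathbb R^n$ have nonempty interior, where $|V|=m$. Suppose that some solution of **P** is a convex combination of at most $n+1$ points of $V$ with coefficients at least $\delta>0$. Then an exact solution can be found deterministically, without knowledge of $\delta$, with

$$O\big(n^4[\log m+\log\log(4/\delta)]\big)\tag{4.9}$$

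calls.

**Proof:** First suppose that $\delta$ is known. Proposition 2.3, with $s=n+1\le m$, gives a set $P_0$ one of whose cells contains a solution, and

$$\ln|P_0|=O\big(n[\log m+\log\log(4/\delta)]\big).$$

Theorem 3.3 and Proposition 4.1 then give (4.9).

If $\delta$ is unknown, run the same algorithm with the trial values $\delta_k=\exp(-m^{2^k})$, $k=0,1,\dots$. Accept an output $y$ when

$$\min_{v\in V}\langle\nabla f(y),v-y\rangle\ge0,\tag{4.10}$$

which holds if and only if $y$ solves **P**. Run $k$ makes $O(n^42^k\log m)$ calls, whether or not the trial value is valid. The first $k$ with $\delta_k\le\delta$ satisfies $2^k\ln m\le\max\{\ln m,\ 2\ln\ln(4/\delta)\}$. Summing the geometric series completes the proof. ■

Every polytopal problem satisfies the hypothesis of Theorem 4.3 for some $\delta>0$. The number of calls remains polynomial in $n$ even when $m$ is exponential in $n$ and $\delta$ is doubly exponentially small.

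The term $\log\nu$ in (4.6) cannot be improved by much, for any set $C$. The following result is proved in the appendix.

**Theorem 4.4:** Let $D\subset C$ be nonempty, convex and compact. Suppose that a deterministic algorithm makes at most $T$ calls and returns $y\in C$ with $f(y)\le\min_Df$, for every continuously differentiable pseudo-convex $f$ with bounded level sets. Then $D$ lies in the convex hull of at most

$$(T+2n+1)^{(n+2)(T+1)}\tag{4.11}$$

points of $C$. ■

Taking $D=C_\varepsilon$ gives the left side of (1.3). Indeed, that inequality is trivial if $T>\ln\nu(\varepsilon)$, and otherwise follows by taking logarithms in (4.11). Taking $D=C$ shows that an exact solution is possible with a number of calls bounded independently of $f$ only if $C$ is a polytope.

Two cases illustrate (1.3). On a polytope with $m$ vertices, $\nu(\varepsilon)\le m$. Hence a sufficiently large budget of $N$ calls gives accuracy

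$$\varepsilon=\exp\Big(-\frac1m\exp\frac{N}{Kn^3}\Big),\tag{4.12}$$

where $K$ is an absolute constant, for every $f$ satisfying Assumption 2.1. On a Euclidean ball with $n\ge2$, projection onto a plane gives $\nu(\varepsilon)\ge\pi/\arccos(1-\varepsilon)$. In fixed dimension, order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$ calls are then necessary.

## 5. APPLICATION

The centerpoints in Algorithm 3.1 are expensive to compute. We now apply Subprocedure 4.1 to a polytope given by a list of points, using only linear algebra between calls.

Let $C=\mathit{co}\{v_1,\dots,v_m\}$, and define $F(\lambda)\triangleq f(\sum\lambda_iv_i)$ on the hyperplane $\sum\lambda_i=1$. This function is pseudo-convex, and its minimum on the unit simplex is $f^*$. A call for $F$ on an affine set consists of a call for $f$ on the image of that set, followed by the solution of a linear system. Thus Subprocedure 4.1 applies to $F$ on the simplex.

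For an index set $I$, let $z\in\mathbb R^I$ have positive coordinates with sum one. Define

$$E(z)\triangleq\big\{h\in\mathbb R^I\ \big|\ h_i=z_i(\zeta_i-\langle z,\zeta\rangle)\text{ for some }\zeta\in\mathbb R^I,\ \|\zeta\|\le\tfrac12\big\}.\tag{5.1}$$

This ellipsoid spans the subspace $\sum h_i=0$, of dimension $|I|-1$. Since $|\zeta_i-\langle z,\zeta\rangle|\le1$, the set $z+E(z)$ lies in the simplex.

**Algorithm 5.1**

*Data:* $\delta\in(0,1]$.

*Step 0:* Set $I=\{1,\dots,m\}$ and $a_i=1$ for all $i$.

*Step 1:* If $I=\emptyset$, report failure. If $I=\{i\}$, return $v_i$.

*Step 2:* For $i\in I$, set $z_i=a_i^{-1}/\sum_{j\in I}a_j^{-1}$. Apply Subprocedure 4.1 to $F$, $z$ and $E(z)$, obtaining $y$. Set

$$x=\sum_{i\in I}y_iv_i,\qquad\kappa_i=z_i\langle\nabla f(x),v_i-x\rangle\quad(i\in I).\tag{5.2}$$

*Step 3:* If $\kappa=0$, return $x$.

*Step 4:* For $i\in I$, multiply $a_i$ by $1+t\kappa_i$, where $t=1/(6\sqrt m\,\|\kappa\|)$. Delete from $I$ every index with $a_i>1/\delta$. Return to Step 1. ■

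**Theorem 5.1:** Let Assumption 2.1 hold. Algorithm 5.1 makes at most $36m^3\ln(2/\delta)$ calls, with $O(m^3)$ further arithmetic operations, comparisons and square roots per call. Suppose that **P** has a solution $x^*=\sum\lambda_i^*v_i$, where $\lambda^*$ is in the unit simplex and its positive coordinates are at least $\delta$. Then the algorithm returns a solution.

**Proof:** Consider an iteration which reaches Step 4. For $\lambda\in\mathbb R^I$ with coordinate sum one, put

$$\phi(\lambda)\triangleq\Big\langle\nabla f(x),\sum_{i\in I}\lambda_iv_i-x\Big\rangle=\sum_{i\in I}\frac{\kappa_i\lambda_i}{z_i}.\tag{5.3}$$

Let $d=|I|-1$ and $S=\sum\kappa_i=\phi(z)$. By Proposition 4.1, $\phi\ge0$ on $z+E(z)/\sqrt d$. In particular $S\ge0$. Choosing $\zeta=-\kappa/(2\|\kappa\|)$ in (5.1) gives

$$0\le S+\frac{\langle\kappa,\zeta\rangle-S\langle z,\zeta\rangle}{\sqrt d}\le S+\frac{S-\|\kappa\|}{2\sqrt d}.\tag{5.4}$$

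Hence $\|\kappa\|\le(2\sqrt d+1)S\le3\sqrt m\,S$.

We have $|t\kappa_i|\le1/6$, and $\ln(1+u)\ge u-u^2$ for such $u$. Step 4 therefore increases $\sum_{i=1}^m\ln a_i$ by at least

$$tS-t^2\|\kappa\|^2\ge\frac1{18m}-\frac1{36m}=\frac1{36m}.\tag{5.5}$$

This sum starts at zero, and no $a_i$ ever exceeds $7/(6\delta)$. Step 4 is thus executed at most $36m^2\ln(7/(6\delta))$ times. Step 2 is executed at most once more than this and makes at most $m$ calls each time, which gives the stated bound. The remaining work consists of linear algebra in dimension at most $m$.

To prove correctness, we show by induction that

$$\lambda_i^*=0\quad(i\notin I),\qquad\sum_{i\in I}a_i\lambda_i^*\le1.\tag{5.6}$$

This holds initially. Since $x\in C$, Proposition 2.1(ii) gives $\phi(\lambda^*)\le0$. As $a_i$ is proportional to $1/z_i$, this means that $\sum_{i\in I}a_i\kappa_i\lambda_i^*\le0$. The update in Step 4 therefore preserves the inequality in (5.6). A deleted index has $\lambda_i^*\le1/a_i<\delta$, so $\lambda_i^*=0$.

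Consequently $I$ never becomes empty, and if $I=\{i\}$ then $x^*=v_i$. If $\kappa=0$, then $\langle\nabla f(x),x^*-x\rangle=0$, and $x$ is a solution by Proposition 2.1(i). ■

When $\delta$ is unknown, the trial values $2^{-2^k}$ and the test (4.10) give the same bound up to a constant factor.

As an example, let $f$ be a convex quadratic. This includes the search direction cost $\xi^0+\frac12\langle\xi,Q\xi\rangle$ of [1, Section 5]. On an affine set, such a function either has a minimizer or decreases linearly along some line, and one linear system decides which. In the second case we move along that line until the cost is below

$$f(v_1)+\min_i\langle\nabla f(v_1),v_i-v_1\rangle,$$

which is a lower bound for $f^*$. Assumption 2.1 thus holds, at a cost of $O(m^3)$ operations per call. Algorithm 5.1 solves the problem exactly in $O(m^6\log(2/\delta))$ operations. The coefficients of $f$ and the coordinates of the $v_i$ affect this bound only through $\delta$.

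## 6. CONCLUSION

Higgins and Polak showed that affine minimization gives finite termination on polytopes. Under Assumption 2.1, we have shown that a number of affine minimizations polynomial in $n$, $\log m$ and $\log\log(4/\delta)$ suffices, for every continuously differentiable pseudo-convex function. On a general convex compact set, the number needed by deterministic algorithms is determined by the logarithm of the number of vertices required to approximate the set, up to the factors and the additive term in (1.3).

These results concern new algorithms and give no rate for the algorithm of [1] itself. We have also not removed the term $\log\log(4/\delta)$ from Theorem 4.3. Whether a number of calls polynomial in $n$ and $\log m$ alone suffices is left open.

## APPENDIX: A lower bound

We prove Theorem 4.4. An adversary will answer each call by choosing from a short list of possibilities. The algorithm then has few possible outputs, and their convex hull must contain $D$.

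A *record* is a list of triples $(p_k,\alpha_k,g_k)$, $k=0,\dots,s$, with $g_0=0$, $\alpha_0<\dots<\alpha_s$, and

$$\langle g_k,p_j-p_k\rangle<0\qquad\text{whenever }j<k.\tag{A.1}$$

For $0\le j\le s$, define

$$I_j\triangleq\mathit{co}\{p_0,\dots,p_j\},\qquad O_j\triangleq\{u\mid\langle g_k,u-p_k\rangle<0\text{ for all }k>j\}.$$

The sets $O_j$ are open, convex and increasing, with $I_j\subset O_j$ and $O_s=\mathbb R^n$. It follows from (A.1) that, for $j<s$,

$$\mathit{co}(W\cup\{p_{j+1}\})\subset O_j\cup\{p_{j+1}\}\qquad\text{for every }W\subset O_j.\tag{A.2}$$

A new triple $(p,\alpha,g)$ may be inserted after position $j$ if $p\in O_j$ and $\langle g,u-p\rangle<0$ on $I_j$. We always choose $\alpha$ so that the values remain strictly increasing.

**Proposition A.1:** Given a record, an index $t$ and a point $x\in O_t$, there is a continuously differentiable pseudo-convex $f$ with bounded level sets such that $f(p_k)=\alpha_k$ and $\nabla f(p_k)=g_k$ for all $k$, and $f(x)<\alpha_k$ for $k>t$.

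**Proof:** Define

$$q_k(u)=\omega_k+\mu_k\langle g_k,u-p_k\rangle+\|u-p_k\|^2$$

inductively, starting with $\omega_0=0$ and $\mu_0=1$. For $k\ge1$, first choose $\omega_k$ larger than $q_j(u)$ for all $j<k$ and all $u\in\{p_0,\dots,p_k,x\}$. Then choose $\mu_k>0$ so large that $q_k$ is negative at $p_0,\dots,p_{k-1}$, and also at $x$ if $k>t$.

The $\omega_k$ increase strictly. The function $q=\max_kq_k$ is strongly convex, equals $q_k$ near $p_k$, and satisfies $q(x)<\omega_k$ for $k>t$.

Convolve $q$ with a smooth, even probability density of small support, and subtract the second moment of that density. The result $\tilde q$ is smooth and strongly convex, and it retains the last two properties of $q$.

Finally, choose a continuously differentiable $\psi:\mathbb R\to\mathbb R$, unbounded above and with $\psi'>0$, such that $\psi(\omega_k)=\alpha_k$ and $\psi'(\omega_k)=1/\mu_k$. Then $f=\psi\circ\tilde q$ has the required properties. ■

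**Proof of Theorem 4.4:** We may assume that the algorithm makes exactly $T+1$ calls, the last of which evaluates its output. Put $R=T+2n+1$, and fix a simplex $\Sigma$ containing $D$ in its interior.

Consider a finite family of pairs $(x,H)$, where $x\in D$ and $H$ is an open half-space containing $x$. We repeatedly partition this family into classes. Each class carries a record, containing all the answers given so far, and an index $t$. Entries at positions $0,\dots,t$ are called *low*, and the others *high*. We maintain

$$I_t\subset H\cap\operatorname{int}\Sigma,\qquad x\in O_t\qquad\text{for every pair }(x,H)\text{ in the class}.\tag{A.3}$$

Each $H$ contains a vertex of $\Sigma$. Partition the family accordingly into at most $n+1$ classes. For each class, choose $p_0\in\operatorname{int}\Sigma$ close enough to its vertex to lie in all its half-spaces. Start with the record $(p_0,0,0)$ and $t=0$.

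Suppose that, for some class, the algorithm makes a call on $A$. We answer with a triple having $p\in A$ and $g$ orthogonal to $A$. We say that $g$ *separates* a set $W$ from $A$ if $g$ is orthogonal to $A$ and $\langle g,u-a\rangle<0$ for all $u\in W$ and $a\in A$. Such a vector exists whenever $W$ is a polytope disjoint from $A$.

If the record already contains a suitable triple, return it. Otherwise $p_0\notin A$, and for each $j<s$,

$$p_{j+1}\in A\quad\Longrightarrow\quad p_{j+1}\text{ is in the closure of }A\cap O_j.\tag{A.4}$$

Indeed, $p_{j+1}$ lies in the open set $O_{j+1}$, and $g_{j+1}$ is not orthogonal to $A$. There are three cases.

*Case 1: $A$ meets $I_t$.* Let $j+1\le t$ be the least index for which $A$ meets $I_{j+1}$. By (A.2) and (A.4), $A\cap O_j$ contains points arbitrarily close to $I_t$. Choose such a point $p$ in $\operatorname{int}\Sigma$ and in all the half-spaces of the class. Choose $g$ separating $I_j$ from $A$. Insert the answer after position $j$ as a low entry.

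*Case 2: $A$ does not meet $O_t$.* Let $j+1>t$ be the least index for which $A$ meets $O_{j+1}$. By (A.4), $p_{j+1}\notin A$. Let $X$ be the set of points $x$ in the class. Since $I_j\cup X\subset O_j$, (A.2) shows that $A$ is disjoint from $\mathit{co}(I_{j+1}\cup X)$. Choose $g$ separating this polytope from $A$, and any $p\in A\cap O_{j+1}$. Insert the answer after position $j+1$ as a high entry.

*Case 3: $A$ meets $O_t$ but not $I_t$.* Here we split the class.

First consider the pairs for which $A$ meets $\mathit{co}(I_t\cup\{x\})$. By (A.3), this hull lies in $H\cap O_t\cap\operatorname{int}\Sigma$. Thus $H$ contains a vertex of the polytope

$$\Pi_1=A\cap\Sigma\cap\overline{O_t}.$$

Group these pairs by such a vertex. The nonempty set $A\cap O_t\cap\operatorname{int}\Sigma$ is dense in $\Pi_1$. For each group we can therefore choose a point $p$ of this set lying in all its half-spaces. Choose $g$ separating $I_t$ from $A$, and insert the answer after position $t$ as a low entry.

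For each remaining pair, some vector separates $\mathit{co}(I_t\cup\{x\})$ from $A$. Fix $a\in A\cap O_t$. Some vertex of the polytope

$$\Pi_2=\{g\text{ orthogonal to }A\mid\|g\|_\infty\le1,\ \langle g,p_i-a\rangle\le0\text{ for }i\le t\}$$

then satisfies $\langle g,x-a\rangle<0$. Group these pairs by such a vertex. Add to the vertex a small positive multiple of a vector separating $I_t$ from $A$. The resulting $g$ separates from $A$ both $I_t$ and all the points $x$ of the group. Insert the answer, with $p=a$, after position $t$ as a high entry.

In every case we increase $t$ by one when a low entry is inserted, and (A.3) is preserved. Each of $\Pi_1$ and $\Pi_2$ is defined by at most $R$ inequalities in a space of dimension at most $n$, and so has at most $R^n$ vertices. After $T+1$ calls, the number of classes is therefore at most

$$(n+1)(2R^n)^{T+1}\le R^{(n+2)(T+1)}\triangleq L.\tag{A.5}$$

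By Proposition A.1, at every stage the answers given to a class are exact affine minimizers of a function of the permitted kind. The algorithm must therefore produce an output $y\in C$ for each final class, and $y$ appears in its record.

Take a pair $(x,H)$ in that class, and the function $f$ given by Proposition A.1. Then

$$f(y)\le\min_Df\le f(x)<\alpha_k\qquad\text{for all }k>t.$$

Hence $y$ is a low entry, and $y\in H$ by (A.3). We have shown that, for any finite family of open half-spaces each meeting $D$, there are $L$ points of $C$ such that every half-space of the family contains one of them.

It follows that the closed sets

$$\Big\{(y_1,\dots,y_L)\in C^L\ \Big|\ \min_i\langle h,y_i\rangle\le\min_{x\in D}\langle h,x\rangle+\eta\Big\},\qquad h\ne0,\ \eta>0,$$

have the finite intersection property. By compactness they have a common point $(y_1,\dots,y_L)$. The separation theorem now gives $D\subset\mathit{co}\{y_1,\dots,y_L\}$. ■

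## REFERENCES

[1] Higgins, J. E. and Polak, E., "Minimizing Pseudo-Convex Functions on Convex Compact Sets," Memo No. UCB/ERL M88/22, University of California, Berkeley (1988).

[2] von Hohenbalken, B., "A Finite Algorithm to Maximize Certain Pseudoconcave Functions on Polytopes," *Mathematical Programming* 9 (1975).

[3] Wolfe, P., "Finding the Nearest Point in a Polytope," *Mathematical Programming* 11 (1976).

[4] De Loera, J. A., Haddock, J. and Rademacher, L., "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm is Exponential," *SIAM J. Computing* 49 (2020).

[5] Disser, Y. and Mosis, N., "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680.

[6] Lacoste-Julien, S. and Jaggi, M., "On the Global Linear Convergence of Frank-Wolfe Optimization Variants," *Advances in Neural Information Processing Systems* 28 (2015).

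[7] Halbey, J., Welzel, K. and Pokutta, S., "Logarithmic Oracle Complexity for Convex Minimization with Linear Oracles," arXiv:2612.41315.

[8] Nemirovsky, A. S. and Yudin, D. B., *Problem Complexity and Method Efficiency in Optimization*, Wiley (1983).

[9] Kozlov, M. K., Tarasov, S. P. and Khachiyan, L. G., "The Polynomial Solvability of Convex Quadratic Programming," *USSR Computational Mathematics and Mathematical Physics* 20 (1980).

[10] Jiang, H., "Minimizing Convex Functions with Rational Minimizers," *J. ACM* 70 (2023).

[11] Clarkson, K. L., "Las Vegas Algorithms for Linear and Integer Programming When the Dimension is Small," *J. ACM* 42 (1995).

[12] Gärtner, B., "A Subexponential Algorithm for Abstract Optimization Problems," *SIAM J. Computing* 24 (1995).

[13] Macbeath, A. M., "A Theorem on Non-Homogeneous Lattices," *Annals of Mathematics* 56 (1952).

[14] Abdelkader, A. and Mount, D. M., "Economical Delone Sets for Approximating Convex Bodies," *Proc. Scandinavian Symposium and Workshops on Algorithm Theory* (2018).

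[15] Basu, A. and Oertel, T., "Centerpoints: A Link between Optimization and Convex Geometry," *SIAM J. Optimization* 27 (2017).

[16] Chen, X., Li, Y. and Yannakakis, M., "Computing a Fixed Point of Contraction Maps in Polynomial Queries," arXiv:2403.19911.

[17] Carmon, Y., Jambulapati, A., Jiang, Q., Jin, Y., Lee, Y. T., Sidford, A. and Tian, K., "Acceleration with a Ball Optimization Oracle," *Advances in Neural Information Processing Systems* 33 (2020).

[18] Karmarkar, N., "A New Polynomial-Time Algorithm for Linear Programming," *Combinatorica* 4 (1984).

[19] Chubanov, S., "A Strongly Polynomial Algorithm for Linear Systems Having a Binary Solution," *Mathematical Programming* 134 (2012).

[20] Afriat, S. N., "The Construction of Utility Functions from Expenditure Data," *International Economic Review* 8 (1967).

[21] Mangasarian, O. L., *Nonlinear Programming*, McGraw-Hill (1969).

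[22] Rockafellar, R. T., *Convex Analysis*, Princeton University Press (1970).

[23] Schneider, R., *Convex Bodies: The Brunn-Minkowski Theory*, second edition, Cambridge University Press (2014).
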